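# A Near-Optimal Algorithm for Group Equivariant Layers on Tensor Power Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear layer between tensor powers of $\mathbb R^n$ is equivariant to the symmetric, orthogonal, special orthogonal or symplectic group when its weight matrix is a linear combination of certain diagrams. The existing algorithm for these four groups applies the diagrams one at a time, but their number can grow factorially with the tensor order. We give an algorithm that applies all of them together, with a matching converse. Let $N$ be the total size of the input, the output and the weights. For every dimension and all tensor orders, the arithmetic complexity of the layer differs by only $O(N\log^4N)$ from that of the ordinary matrix products given by Schur's lemma. The main tool is a decomposition of $(\mathbb R^n)^{\otimes k}$ into irreducible representations in $O(k^4n^k)$ operations, uniformly in $n$. For the three continuous groups, the worst-case exponent in $N$ is exactly half the exponent of matrix multiplication, compared with $2$ for the diagram-by-diagram algorithm.

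## 1 Introduction

Symmetries of data are commonly built into a neural network by making its layers equivariant to a group. For $S_n$, $O(n)$, $SO(n)$ and $Sp(n)$, every equivariant weight matrix $(\mathbb R^n)^{\otimes k}\to(\mathbb R^n)^{\otimes l}$ is a linear combination of matrices indexed by set partition diagrams (Maron et al., 2019; Godfrey et al., 2023; Pearce-Crump, 2023). We write $P$ for the number of diagrams and $N=n^k+n^l+P$.

Pearce-Crump and Knottenbelt (2024) showed how to apply the matrix of one diagram in $O(n^k)$ operations for $S_n$, and in $O(n^{k-1})$ operations for $O(n)$ and $Sp(n)$. For the additional diagrams of $SO(n)$, with $s$ free vertices in the top row, their bound is $O(n^{k-(n-s)}(n!+n^{s-1}))$. A whole weight matrix is then handled by linearity, and this step is expensive. When $k=l$, merely scaling the results of the $k!$ permutation diagrams takes $k!\,n^k$ operations. For the continuous groups this is $N^{2-o(1)}$ when $n$ is proportional to $k$.

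We determine the cost of the whole layer in terms of ordinary matrix multiplication. By Schur's lemma, the layer $\mathcal F$ becomes a collection $\mathcal M$ of independent matrix products in suitable bases. We show that all of the required changes of coordinates, including the one on the diagram weights, take nearly linear time in both directions. Writing $L$ for arithmetic complexity, our main result, Theorem 15, states that
$$|L(\mathcal F)-L(\mathcal M)|\le C(k+l)^4N$$
for all four groups and all $n,k,l$, where $C$ is an absolute constant.

This has two consequences. With schoolbook matrix multiplication, the cost per tensor entry falls from order $P$ to order $\sqrt P+(k+l)^4$, after nearly linear work on the weights. With fast matrix multiplication, the worst-case cost for $O(n)$, $SO(n)$ and $Sp(n)$ is exactly $N^{\omega/2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The bound $\omega\le9/4$ from a recent preprint (OpenAI, 2026; see also Li, 2026) makes this at most $N^{9/8+o(1)}$. Our proofs do not depend on the value of $\omega$.

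Section 2 discusses earlier work, and Section 3 collects the definitions and the known results that we use. Section 4 develops the fast decomposition of the layer spaces. Section 5 gives the algorithm, its implementation for each group and the proof of optimality. Section 6 concludes.

## 2 Related Work

Fast ways to apply single permutation equivariant basis elements were found by Pan and Kondor (2022) and Godfrey et al. (2023), before the treatment of all four groups by Pearce-Crump and Knottenbelt (2024). The block form of an equivariant map is classical. Shao et al. (2025) use it for Cartesian tensors, chiefly for $O(3)$, by forming change-of-basis matrices from products of Clebsch–Gordan matrices. We use bases of the same kind without forming those matrices.

The closest precedents for Section 4 come from quantum computing. Bacon, Chuang and Harrow (2006) decompose tensor powers for the unitary group by a cascade of Clebsch–Gordan transforms, each computed recursively along a tower of subgroups. We take this scheme from them. Krovi (2019) and Burchardt et al. (2025) reduce the dependence on the dimension. Grinko and Ozols (2026) give quantum Clebsch–Gordan and Schur transforms for $S_n$, and the $S_n$ case of our Theorem 13 is a classical counterpart of their result. A classical sparse factorisation for the Johnson graph is due to Iglesias and Natale (2019). Our additions to the scheme are a count that removes the length of the tower from the classical cost, and a treatment of $Sp(n)$, whose branching has multiplicities.

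The transform of the weights follows the separation of variables used by Clausen (1989) for the symmetric group and by Maslen, Rockmore and Wolff (2016) for the semisimple Brauer algebra. Foxman, Nehoran and Ding (2026) give approximate quantum Fourier transforms for diagram algebras with a large parameter. We need exact transforms for every $n$, including when the diagram matrices are linearly dependent. For that case we use the pseudo-inverse of a Gram matrix, as in the Weingarten calculus (Collins and Śniady, 2006). Finally, the link between the cost of equivariant maps and the matrix products in their block form is familiar from group algebras (Cohn and Umans, 2003).

## 3 Background

Throughout, $G$ is one of the four groups, $n\ge2$, $V=\mathbb R^n$ and $r=k+l\ge1$. Implied constants are absolute unless stated otherwise.

### 3.1 Diagrams and the Cost of a Layer

Let $\beta$ be the dot product on $V$, except for $Sp(n)$. There $n=2m$, and $\beta$ is the standard skew form on the basis $e_1,e_{1'},\dots,e_m,e_{m'}$, with $\beta(e_j,e_{j'})=1$. Put $\Omega=\sum_{a,b}\beta(e_a,e_b)\,e_a\otimes e_b$.

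A **diagram** is a set partition $\pi$ of $[r]$ of the following kind, and it defines a tensor $\phi_\pi\in V^{\otimes r}$.

- For $S_n$, it has at most $n$ blocks. Then $\phi_\pi$ is the sum of the basis tensors whose indices are constant on each block.
- For $O(n)$ and $Sp(n)$, every block is a pair. Then $\phi_\pi$ has a copy of $\Omega$ in each pair of positions.
- For $SO(n)$, we also allow partitions into pairs and exactly $n$ singletons, called free vertices. The free positions carry the Levi-Civita tensor.

For $x\in V^{\otimes r}$, define $W_x:V^{\otimes k}\to V^{\otimes l}$ on $v_1\otimes\dots\otimes v_k$ by contracting factor $r+1-j$ of $x$ with $v_j$, using $\beta$, for each $j$. The first $l$ positions form the top row of a diagram, and the others form its bottom row. Up to signs and the numbering of the bottom row, the $W_{\phi_\pi}$ are the matrices used by Pearce-Crump and Knottenbelt (2024).

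**Theorem 1** (Brauer, 1937; Godfrey et al., 2023; Pearce-Crump, 2023). *The matrices $W_{\phi_\pi}$ span $\operatorname{Hom}_G(V^{\otimes k},V^{\otimes l})$. For $S_n$ they form a basis.*

**Definition 2.** The **layer map** is $\mathcal F(w,v)=\sum_\pi w_\pi W_{\phi_\pi}v$, for $w\in\mathbb R^P$ and $v\in V^{\otimes k}$. The **complexity** $L$ of a map is the least number of real additions, subtractions and multiplications in a straight-line program that computes it. Moving and copying data is free.

As is usual for generalised Fourier transforms, a program may contain precomputed real constants. Ours depend on $G,n,k,l$ only. Both the weights and the vector are inputs.

We first record the elementary exact cost of a single diagram. It is within the bounds quoted in Section 1, and it shows that further savings require work to be shared between diagrams.

**Proposition 3.** *Suppose that $\pi$ has $d$ blocks meeting both rows and $b$ blocks inside the bottom row, not counting free vertices. If sign changes are free, then $v\mapsto W_{\phi_\pi}v$ has complexity $n^d(n^b-1)$ when $\pi$ has no free vertices. If it has $n$ free vertices, with $s$ in the top row, the complexity is $n^d\binom ns\big(n^b(n-s)!-1\big)$.*

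*Proof.* Up to sign, a nonzero output is determined by the values on the $d$ blocks and, in the second case, by the set of values on the top free vertices. This gives $A=n^d$ or $n^d\binom ns$ signed sums. They involve disjoint sets of $B=n^b$ or $n^b(n-s)!$ variables, so $A(B-1)$ operations suffice.

Conversely, join each operation of a program to its nonconstant operands. The $AB$ variables begin in different components and end in at most $A$ components. Each operation merges at most two components. ∎

### 3.2 Layers in Block Form

Let $U_\rho$ run over the real irreducible representations that occur in both $V^{\otimes k}$ and $V^{\otimes l}$, with multiplicities $a_\rho$ and $b_\rho$ respectively. The algebra $\mathbb K_\rho=\operatorname{End}_G(U_\rho)$ is $\mathbb R$, except that it can be $\mathbb C$ for $SO(n)$; see Section 4.4. Put $d_\rho=\dim_{\mathbb K_\rho}U_\rho$.

**Definition 4.** The **block product** is the map
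$$\mathcal M:(W_\rho,X_\rho)_\rho\mapsto(W_\rho X_\rho)_\rho,\qquad W_\rho\in\mathbb K_\rho^{b_\rho\times a_\rho},\quad X_\rho\in\mathbb K_\rho^{a_\rho\times d_\rho}.$$
Complex numbers are stored as pairs of real numbers.

Counting dimensions and using Theorem 1 gives
$$\sum_\rho a_\rho b_\rho\le P,\qquad\sum_\rho a_\rho d_\rho\le n^k,\qquad\sum_\rho b_\rho d_\rho\le n^l.\tag{1}$$

**Example 5.** For $O(3)$ and $k=l=3$ there are $15$ diagrams. The irreducible representations have dimensions $7,5,1,3$ and multiplicities $1,2,1,3$. The four matrices $W_\rho$ therefore have $1+4+1+9=15$ entries.

### 3.3 Branching Rules

Until Section 4.4 we leave $SO(n)$ aside. Let $G_i$ be $S_i$, $O(i)$ or $Sp(2i)$, with defining representation $V_i$. Then $V_0=0$ and $V_i=V_{i-1}\oplus E_i$, where $G_{i-1}$ acts trivially on $E_i$ and $\dim E_i\le2$.

**Theorem 6** (Classical; see Wenzl, 1988; Proctor, 1994; Sagan, 2001; Goodman and Wallach, 2009). *The tensor powers of $V_i$ are completely reducible. Their irreducible constituents $U_\lambda$ are absolutely irreducible and self-dual, and obey the rules below. Each way of performing a listed operation that ends in a valid label contributes one summand.*

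| $G_i$ | Labels $\lambda$ | Restriction to $G_{i-1}$ | $U_\lambda\otimes V_i$ |
|---|---|---|---|
| $S_i$ | partitions of $i$ | remove a box | remove a box, then add one |
| $O(i)$ | partitions with at most $i$ boxes in the first two columns | remove a horizontal strip | add or remove a box |
| $Sp(2i)$ | partitions with at most $i$ rows | remove two horizontal strips in turn | add or remove a box |

Strips may be empty. Define the **degree** of $\lambda$ to be $i-\lambda_1$ for $S_i$, and $|\lambda|$ otherwise. For a label $\lambda$ of degree $q$, the following facts are immediate.

- **(B1)** The summands of the restriction of $U_\lambda$ have degree at most $q$. At most one has degree $q$, counting multiplicity.
- **(B2)** The summands of $U_\lambda\otimes V_i$ have degree at most $q+1$. Those of degree $q+1$ have multiplicity one.
- **(B3)** There are $O(\sqrt{q+1})$ boxes that can be added to or removed from $\lambda$.

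Fix a decomposition of each $U_\lambda$ into the images of $G_{i-1}$-equivariant embeddings $\iota:U_\mu\to U_\lambda$. Iterating down to $G_0$ gives the **chain basis** of $U_\lambda$, also called a Gelfand–Tsetlin basis. For $S_i$ and $O(i)$ we take the embeddings to be isometric, and the basis is indexed by chains of labels.

For $Sp(2i)$ we make a specific choice. A **pattern** is a sequence of partitions
$$\lambda=\lambda^i\supseteq\eta^i\supseteq\lambda^{i-1}\supseteq\dots\supseteq\eta^1\supseteq\lambda^0=\emptyset$$
in which successive differences are horizontal strips and $\lambda^j$ has at most $j$ rows. For $u,u'\in V_i$, define $X(u,u')\in\mathfrak{sp}(2i)$ by $y\mapsto\beta(u',y)u+\beta(u,y)u'$. Note that $gX(u,u')g^{-1}=X(gu,gu')$.

**Theorem 7** (Molev, 1999, Theorem 1.1). *The representation $U_\lambda$ of $Sp(2i)$ has a basis indexed by patterns on which the following generators act with rational coefficients, depending only on $\lambda^j$ and the later terms of the pattern.*

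1. *$X(e_j,e_j)$ and $X(e_{j'},e_{j'})$ send a pattern to a combination of patterns that differ from it by one box of $\eta^j$.*
2. *$X(e_{j-1},e_j)$ sends a pattern to a combination of two kinds of pattern. The first kind adds one box to $\lambda^{j-1}$, and every such pattern has a nonzero coefficient. The second removes one box from each of $\eta^j,\lambda^{j-1},\eta^{j-1}$.*

Our partitions are Molev's rows, negated and reversed. The theorem shows that the patterns with given $\eta^i$ and $\lambda^{i-1}=\mu$ span a copy of $U_\mu$ with its own pattern basis. This is therefore a chain basis, and it is the one that we use.

## 4 Fast Decomposition of Tensor Power Spaces

We factor the decomposition of $V^{\otimes k}$ into local changes of basis, and prove that these are sparse. Summing over the tower would still lose a factor of $n$, so we then prove that most of them are scalars.

### 4.1 Local Matrices

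For each label $\lambda$ of $G_i$, fix a decomposition of $U_\lambda\otimes V_i$ into irreducible summands. We call a summand of type $\kappa$ a **step** $t:\lambda\to\kappa$. It comes with an embedding and a projection,
$$\tau_t:U_\kappa\to U_\lambda\otimes V_i,\qquad\sigma_t:U_\lambda\otimes V_i\to U_\kappa,\qquad\sum_t\tau_t\sigma_t=1.$$
The Clebsch–Gordan transform $C_\lambda$ is the map $y\mapsto(\sigma_ty)_t$, written in chain bases.

For a label $\nu$ of $G_{i-1}$, the space $\operatorname{Hom}_{G_{i-1}}(U_\nu,U_\lambda\otimes V_i)$ has two bases.

- The **restriction-first basis** contains the maps $(\iota\otimes1)\tau_t$, for each chosen $\iota:U_\mu\to U_\lambda$ and each step $t:\mu\to\nu$ of $G_{i-1}$. It also contains the maps $u\mapsto\iota(u)\otimes e$, for each chosen $\iota:U_\nu\to U_\lambda$ and each standard basis vector $e$ of $E_i$.
- The **tensor-first basis** consists of the maps $\tau_t\iota$, for each step $t:\lambda\to\kappa$ of $G_i$ and each chosen $\iota:U_\nu\to U_\kappa$.

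**Definition 8.** The **local matrix** $R(\lambda,\nu)$ converts restriction-first coordinates to tensor-first coordinates. We say that it has level $i$.

**Lemma 9.** *The transform $C_\lambda$ can be computed as follows. First apply $C_\mu$ to $U_\mu\otimes V_{i-1}$, for each summand $U_\mu$ of the restriction of $U_\lambda$. Then, for each $\nu$, apply $R(\lambda,\nu)$ once for each basis vector of $U_\nu$.*

*Proof.* After the first part, the stored numbers express the input as $\sum_\nu\sum_F F(u_F)$, where $F$ runs over the restriction-first basis and $u_F\in U_\nu$. The required output is the corresponding expression in the tensor-first basis. Substituting one basis into the other acts separately on each coordinate of the vectors $u_F$. ∎

### 4.2 Local Matrices are Sparse

**Lemma 10.** *Let $\lambda$ have degree at most $q$. For $S_i$ and $O(i)$, the matrix $R(\lambda,\nu)$ has order $O(\sqrt{q+1})$. For $Sp(2i)$, each column of this matrix, and of its inverse, has $O((q+1)^2)$ nonzero entries.*

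*Proof.* For $S_i$ and $O(i)$, restriction is multiplicity free. The order is therefore the number of steps $\lambda\to\kappa$ such that $U_\kappa$ contains $U_\nu$. For $O(i)$ the claim follows from (B3). For $S_i$, the label $\kappa$ is $\nu$ with one box added, so it has $O(\sqrt{q+1})$ possible values. Each is reached by at most one step, except for $\kappa=\lambda$, which is reached by $O(\sqrt{q+1})$ steps.

For $Sp(2i)$, let $U_\lambda[\eta]$ be the span of the patterns with $\eta^i=\eta$. It is $G_{i-1}$-invariant. Say that a linear map $U_\lambda\to U_\kappa$ has **reach** $c$ if it sends each $U_\lambda[\eta]$ into the sum of the $U_\kappa[\eta']$ for which $\eta'$ and $\eta$ differ in at most $c$ boxes. Reaches add under composition.

Let $\lambda$ and $\kappa$ differ by a box, and let $T:U_\lambda\otimes V_i\to U_\kappa$ be nonzero and equivariant. It is unique up to a scalar. Write $T_v=T(\,\cdot\otimes v)$.

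**Step 1: $T_{e_i}$ has reach $1$.** Let $\xi$ be the larger of $\lambda,\kappa$, and let $\xi^-$ be the smaller. Let $H$ be the representation of $Sp(2i+2)$ with label $\xi$. Choose a pattern of $H$ with $\eta^{i+1}=\xi$ and $\lambda^i=\eta^i=\xi^-$. Replacing $\lambda^i$ by $\xi$ gives another pattern. By Theorem 7, $X(e_i,e_{i+1})$ therefore has a nonzero block from the $G_i$-isotypic component $\xi^-$ of $H$ to the component $\xi$.

It also has a nonzero block in the opposite direction. Indeed, it is skew-adjoint for a nondegenerate invariant bilinear form on $H$, and distinct isotypic components are orthogonal for this form by self-duality.

Among the chosen $G_i$-summands of $H$, we can thus find copies of $U_\lambda$ and $U_\kappa$ such that the block of $X(e_i,e_{i+1})$ from the first to the second is nonzero. Since $G_i$ fixes $e_{i+1}$, the corresponding blocks of $X(v,e_{i+1})$, for $v\in V_i$, define a nonzero equivariant map $U_\lambda\otimes V_i\to U_\kappa$. This is a multiple of $T$. By Theorem 7, $X(e_i,e_{i+1})$ changes $\eta^i$ by at most one box.

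**Step 2: every $T_v$ has reach $3$.** Equivariance gives $T_{Yv}=YT_v-T_vY$ for $Y\in\mathfrak{sp}(2i)$. The operator $X(e_{i'},e_{i'})$ has reach $1$ and sends $e_i$ to $-2e_{i'}$. Hence $T_{e_{i'}}$ has reach $2$.

For $v\in V_{i-1}$, the operator $X(v,e_i)$ is a linear combination of $G_{i-1}$-conjugates of $X(e_{i-1},e_i)$, so it has reach $1$. It sends $e_{i'}$ to $v$. Hence $T_v$ has reach $3$.

**Step 3: counting entries.** A restriction-first basis element has its image in a single $U_\lambda[\eta]\otimes V_i$. A tensor-first element has its image in a single $\tau_t(U_\kappa[\eta'])$. Call $\eta$ and $\eta'$ their tags. By (B3), each tag belongs to $O(\sqrt{q+1})$ elements of either basis.

Applying Step 2 to $\sigma_t$ shows that an entry of $R(\lambda,\nu)$ vanishes unless the two tags differ in at most three boxes. For the inverse, use $\beta$ to write $\tau_t(u)=\sum_aT'_{e_a}(u)\otimes e_a^*$, where $T':U_\kappa\otimes V_i\to U_\lambda$ is equivariant and $(e_a^*)$ is the dual basis. Applying Step 2 to $T'$ gives the same conclusion. There are $O((q+1)^{3/2})$ partitions within three boxes of a given tag, which proves the bound. ∎

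### 4.3 Most Local Matrices are Scalars

**Lemma 11.** *Let $\lambda$ have degree $q$. The summands of $U_\lambda\otimes V_i$ of degree at most $q$ have total dimension at most $(4q+1)\dim U_\lambda$.*

*Proof.* Write $D$ for this total and $d=\dim U_\lambda$. We may assume that $\dim V_i\ge4q+2$.

For $S_i$, write $\lambda=(i-q,\bar\lambda)$. The hook length formula gives
$$d=\frac{\operatorname{syt}(\bar\lambda)}{q!}\prod_{j=1}^q(i-q-\bar\lambda_j+j),$$
where $\operatorname{syt}$ counts standard tableaux. Every factor in the product is at least $i/2$. Hence $\mu=(i-1-q,\bar\lambda)$ satisfies $\dim U_\mu\ge(1-2q/i)d$. The representation induced from $U_\mu$ is a summand of $U_\lambda\otimes V_i$ of dimension $i\dim U_\mu$. Apart from one copy of $U_\lambda$, all of its constituents have degree $q+1$. Thus $D\le(2q+1)d$.

For the other groups, put $h=i-1$ for $O(i)$ and $h=2i+1$ for $Sp(2i)$. The suitably normalised quadratic Casimir element acts on $U_\lambda$ by
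$$\sum_j\lambda_j(\lambda_j+h+1-2j)=\sum_{\square\in\lambda}\big(h+2c(\square)\big),$$
where $c$ is the column number minus the row number.

On $U_\lambda\otimes V_i$, subtract from the Casimir element its values on the two factors. The result is a sum of tensor products of Lie algebra elements. It has trace zero, because these elements are traceless on $V_i$. It acts by $2c(\square)$ on a summand that adds $\square$, and by $-2h-2c(\square)$ on a summand that removes $\square$. Since $|c(\square)|\le q$, taking the trace gives $hD\le qd\dim V_i$. As $h\ge\frac12\dim V_i$, we obtain $D\le2qd$. ∎

**Proposition 12.** *Let $\lambda$ be a label of $G$ of degree $q$. Then $C_\lambda$ and its inverse can each be applied in $O((q+1)^c\,n\dim U_\lambda)$ operations, where $c=3/2$ for $S_n$ and $O(n)$, and $c=3$ for $Sp(n)$.*

*Proof.* Unroll Lemma 9 into a sequence of local matrices acting in place on one array. Call a matrix large if its order is at least two. Let $A_i(\lambda)$ be the sum of the orders of the large matrices, over all of their applications, for a label $\lambda$ of $G_i$ of degree $q$. We claim that
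$$A_i(\lambda)\le(4q+3)\,i\dim U_\lambda.\tag{2}$$

By (B1) and (B2), the restriction-first basis has at most one element when $\deg\nu>q$. The contribution of level $i$ is therefore at most the dimension of the part of $U_\lambda\otimes V_i$ that has degree at most $q$ under $G_{i-1}$. We use induction on $i$, starting from $A_0=0$, and divide the count among the summands $U_\mu$ of the restriction of $U_\lambda$.

- If $\deg\mu=q$, level $i$ contributes at most $(4q+3)\dim U_\mu$, by Lemma 11 and $\dim E_i\le2$. The lower levels contribute at most $(4q+3)(i-1)\dim U_\mu$.
- If $\deg\mu<q$, level $i$ contributes at most $\dim(U_\mu\otimes V_i)\le2i\dim U_\mu$. The lower levels contribute at most $(4q-1)(i-1)\dim U_\mu$.

In both cases the total is at most $(4q+3)\,i\dim U_\mu$. Summing proves (2).

A matrix of order one multiplies one array entry by a constant. We absorb that constant into the next large matrix that uses the entry, which does not change its sparsity. If there is no such matrix, we absorb it into one final rescaling of the array. The cost now follows from (2) and Lemma 10. For the inverse, apply the inverse matrices in reverse order. ∎

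### 4.4 Implications for the Layer Spaces

A **walk** $p$ is a sequence of consecutive steps of $G$. It starts at the trivial representation unless stated otherwise. Define
$$\tau_{pt}=(\tau_p\otimes1)\tau_t,\qquad\sigma_{pt}=\sigma_t(\sigma_p\otimes1),$$
with identity maps for the empty walk. Then $V^{\otimes k}$ is the direct sum of the images of the $\tau_p$ over the walks of length $k$. The $\sigma_p$ are the corresponding projections.

**Theorem 13.** *For each of the four groups, an isomorphism from $V^{\otimes k}$ to a direct sum of irreducible representations can be applied and inverted in $O(k^4n^k)$ operations. Each irreducible representation is written in one fixed basis, independent of $k$. For $S_n$, $O(n)$ and $SO(n)$, the cost is $O(k^{5/2}n^k)$.*

*Proof.* Suppose first that $G\ne SO(n)$. After $j$ factors have been decomposed, we hold one vector in $U_\lambda\otimes V^{\otimes(k-j)}$ for each walk of length $j$, where $\lambda$ is its endpoint. Apply $C_\lambda\otimes1$ to each of them. The endpoints have degree at most $j$, and their dimensions sum to $n^j$. By Proposition 12, this stage costs $O(k^cn^k)$. There are $k$ stages, and each can be inverted at the same cost.

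For $SO(n)$, first decompose under $O(n)$. Let $\lambda^*$ be the label of $U_\lambda\otimes\det$. Choose isometries $J:U_\lambda\to U_{\lambda^*}$ with $Jg=\det(g)gJ$, making the two maps mutually inverse when $\lambda\ne\lambda^*$.

The determinant restricts to the determinant at every level. Hence $J$ sends the basis vector of a chain $(\lambda^i)_i$ to plus or minus that of $((\lambda^i)^*)_i$. No chain is fixed, because the two labels of $O(1)$ are exchanged.

Splitting into eigenspaces for conjugation by a reflection shows that $\operatorname{Hom}_{SO(n)}(U_\lambda,U_\mu)$ is spanned by the identity, if $\mu=\lambda$, together with $J$, if $\mu=\lambda^*$. If $\lambda=\lambda^*$, Schur's lemma gives $J^2=\pm1$. There are thus three cases.

1. If $\lambda\ne\lambda^*$, both representations stay absolutely irreducible. We use $J$ to identify one with the other.
2. If $\lambda=\lambda^*$ and $J^2=1$, the eigenspaces of $J$ are two inequivalent, absolutely irreducible representations. They have bases $u\pm Ju$, with one basis vector $u$ from each pair of chains.
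3. If $\lambda=\lambda^*$ and $J^2=-1$, the representation is irreducible with $\mathbb K_\rho=\mathbb C$. Here $J$ is multiplication by $\sqrt{-1}$, and the same vectors $u$ form a complex basis.

Each change of coordinates costs $O(1)$ per entry in either direction. ∎

## 5 Algorithm for Applying a Whole Weight Matrix

### 5.1 Multiplication Algorithm

Let **Decompose** be the map of Theorem 13. It returns matrices $X_\rho$ whose rows are the components of $v$ in the copies of $U_\rho$. By Schur's lemma, the weight matrix $\sum_\pi w_\pi W_{\phi_\pi}$ acts on them as $X_\rho\mapsto W_\rho X_\rho$. Let **WeightTransform** be the linear map $w\mapsto(W_\rho)_\rho$.

> **Algorithm 1: LayerMult**$(G,w,v)$
>
> **Inputs:** diagram weights $w\in\mathbb R^P$ and a vector $v\in V^{\otimes k}$.
>
> 1. $(X_\rho)\leftarrow$ **Decompose**$(v)$.
> 2. $(W_\rho)\leftarrow$ **WeightTransform**$(w)$.
> 3. $Y_\rho\leftarrow W_\rho X_\rho$ for each $\rho$ in both layer spaces. Set the other output components to zero.
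>
> **Output:** **Decompose**$^{-1}((Y_\rho))\in V^{\otimes l}$.

**Proposition 14.** *WeightTransform, and a linear right inverse of it, can each be computed in $O(r^{7/2}P)$ operations.*

We prove this in Section 5.2. It gives our main result.

**Theorem 15.** *There is an absolute constant $C$ such that, for each of $S_n$, $O(n)$, $SO(n)$ and $Sp(n)$, for every $n\ge2$ (even for $Sp(n)$) and all $k,l\ge0$ with $k+l\ge1$,*
$$|L(\mathcal F)-L(\mathcal M)|\le C(k+l)^4(n^k+n^l+P).$$
*With a shortest program for $\mathcal M$ in line 3, Algorithm 1 uses at most $O(N\log^4N)$ more operations than any program for the layer.*

*Proof.* Algorithm 1, Theorem 13 and Proposition 14 give $L(\mathcal F)\le L(\mathcal M)+O(r^4N)$.

Conversely, suppose that arbitrary matrices $W_\rho$ and $X_\rho$ are given. Use the right inverse in Proposition 14 to find weights $w$ with blocks $W_\rho$. Use the inverse of Decompose to find $v$ with components $X_\rho$ and all other components zero. Evaluate $\mathcal F(w,v)$ and decompose the result. This returns every $W_\rho X_\rho$, so $L(\mathcal M)\le L(\mathcal F)+O(r^4N)$.

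The last statement follows from the two reductions and $r\le2\log_2N$. ∎

### 5.2 Transforming the Weights

Let $G$ be $S_n$, $O(n)$ or $Sp(n)$. Let $\chi$ be the trivial representation or, for $O(n)$, the determinant. The tensors in $V^{\otimes r}$ that transform by $\chi$ have the **walk basis** $\tau_p(1)$, where $p$ has length $r$ and ends at $\chi$. We first show that it suffices to find coordinates in this basis.

**Lemma 16.** *Suppose that there are $D$ such walks. Then $O(r^{3/2}D)$ operations suffice to convert, in either direction, between the walk coordinates of $x$ and the coefficients in*
$$W_x=\sum_{p',p}c_{p',p}\,\tau_{p'}\sigma_p.\tag{3}$$
*Here $p'$ has length $l$, the walk $p$ has length $k$ and starts at $\chi$, and their endpoints agree.*

*Proof.* For a step $t:\lambda\to\kappa$, put
$$\check\tau_t=(1\otimes\beta)(\tau_t\otimes1):U_\kappa\otimes V\to U_\lambda.$$
If $x$ is the basis tensor of the walk $p't_k\cdots t_1$, then contracting its last $k$ factors in turn gives
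$$W_x=\tau_{p'}\,\check\tau_{t_k}(\check\tau_{t_{k-1}}\otimes1)\cdots(\check\tau_{t_1}\otimes1^{\otimes(k-1)}).$$
The $\check\tau_t$ for $t:\lambda\to\kappa$ and the $\sigma_{t'}$ for $t':\kappa\to\lambda$ are two bases of $\operatorname{Hom}_G(U_\kappa\otimes V,U_\lambda)$. This space has dimension $O(\sqrt r)$. Change between these bases at each of the $k$ positions. ∎

For trivial $\chi$, the coefficients $c_{p',p}$ are exactly the entries of the matrices $W_\rho$.

#### 5.2.1 Symmetric Group $S_n$

**Implementation.** We find the walk coordinates of $x=\sum_\pi w_\pi\phi_\pi$.

**Step 1: compute one entry of $x$ for each orbit of index tuples.** At a tuple with equality pattern $\pi'$, the entry of $x$ is the sum of $w_\pi$ over the diagrams $\pi$ that refine $\pi'$. This is a zeta transform (compare Björklund et al., 2012), which we factor directly.

Let $Z_j$ send $\pi$ to the sum of $\pi$ and all partitions obtained by merging the block with least element $j$, if there is one, into a block with a smaller least element. Then $Z_r\cdots Z_2\pi$ is the sum of all coarsenings of $\pi$, each occurring once. Indeed, a coarsening determines, for each block in order, whether it starts a new group or which earlier group it joins. Each $Z_j$ has at most $r$ nonzero entries per column. So does its inverse, because $(Z_j-1)^2=0$.

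**Step 2: decompose $x$ while storing only orbit representatives.** After $h$ stages of the procedure in Theorem 13, write
$$x=\sum_{p,I}\tau_p(x_{p,I})\otimes e_I,$$
where $p$ has length $h$ and $I\in[n]^{r-h}$. Invariance means that $x_{p,gI}=gx_{p,I}$.

Call $I$ canonical if, read from right to left, its distinct values first appear in the order $n,n-1,\dots$. Each orbit has one canonical tuple. If it has $n-i$ distinct values, its stabiliser is $S_i$, and $x_{p,I}$ can be any $S_i$-fixed vector. Such vectors are spanned by the chains that are trivial at level $i$. We store only these coordinates, for canonical $I$. They parametrise the invariant tensors, so there are exactly $P$ of them at every stage.

For the next stage, fix a walk $p$ ending at $\lambda$ and a canonical $I\in[n]^{r-h-1}$ with $n-i$ distinct values. We must apply $C_\lambda$ to the $S_i$-fixed vector
$$y=\sum_{a=1}^nx_{p,(a,I)}\otimes e_a.$$
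The terms with $a\ge i$ are stored, since $(a,I)$ is then canonical.

The levels up to $i$ in Lemma 9 apply $C_\mu$ to $U_\mu\otimes V_i$, for each $S_i$-summand $U_\mu$ of $U_\lambda$. For $i\ge1$, taking the coefficient of $e_i$ is an isomorphism
$$(U_\mu\otimes V_i)^{S_i}\to U_\mu^{S_{i-1}},$$
and these spaces have dimension at most one. The combined effect of these levels is therefore to multiply each stored coordinate of $x_{p,(i,I)}$ by a nonzero constant. For $i=0$ there are no such levels.

There remain $n-i\le r$ levels. At a level $j>i$, each local matrix is applied once for each chain basis vector of a representation $U_\nu$ of $S_{j-1}$. Since $y$ is $S_i$-fixed, only chains that are trivial at level $i$ carry nonzero data. We omit the other applications. Each level then acts invertibly on at most $\dim(U_\lambda\otimes V)^{S_i}$ coordinates.

After $r$ stages, we hold the walk coordinates of $x$.

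**Time Complexity.** Step 1 costs $O(r^2P)$. Step 2 has $r$ stages, each with at most $r$ levels of matrices of order $O(\sqrt r)$, so it costs $O(r^{5/2}P)$. Both steps can be inverted at the same cost. With Lemma 16, this proves Proposition 14 for $S_n$.

#### 5.2.2 Orthogonal Group $O(n)$ and Symplectic Group $Sp(n)$

We allow free vertices, in preparation for $SO(n)$. Let $\mathcal D(r,f)$ be the set of partitions of $[r]$ into pairs and $f$ singletons, and let $P(r,f)$ be its size. We take $0\le f\le n$ for $O(n)$, and $f=0$ for $Sp(n)$. Classifying by the block containing $r$ gives
$$P(r,f)=P(r-1,f-1)+(r-1)P(r-2,f),\tag{4}$$
where impossible terms are omitted.

Each $\pi\in\mathcal D(r,f)$ defines a map $\phi_\pi:\Lambda^fV\to V^{\otimes r}$. It places an antisymmetric tensor in the singleton positions and $\Omega$ in each pair. These maps span
$$H(r,f)=\operatorname{Hom}_G(\Lambda^fV,V^{\otimes r}).$$
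To see this, extend an equivariant map to $V^{\otimes f}$ and apply Theorem 1. Diagrams with a pair in the bottom row vanish on $\Lambda^fV$, and the others restrict to maps $\pm\phi_\pi$.

The space $H(r,f)$ also has the basis $\tau_p$, over walks of length $r$ ending at the label $(1^f)$ of $\Lambda^fV$. In particular, there are at most $P(r,f)$ such walks. Let $\Phi$ be the matrix taking $w$ to the walk coordinates of $\sum_\pi w_\pi\phi_\pi$.

**Implementation.**

**Step 1: apply $\Phi$.** Split the diagrams as in (4), and transform each part recursively after deleting the block containing $r$.

If $r$ is a singleton, we restore it with the inclusion $\Lambda^fV\to\Lambda^{f-1}V\otimes V$. This appends one step to each walk and multiplies by a constant.

If $r$ is paired with $j$, we first tensor with $\Omega$. This appends a fixed combination of the closed two-step walks at $(1^f)$, of which there are at most three. We then move factor $r-1$ to position $j$ by fewer than $r$ adjacent transpositions. Exchanging factors $h$ and $h+1$ acts equivariantly on $U_\lambda\otimes V\otimes V$, where $\lambda$ is the label at time $h-1$. It therefore changes only the label at time $h$, and has $O(\sqrt r)$ nonzero entries per column.

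Finally, we add the results from all of the parts.

**Step 2: reduce the right inverse to a Gram matrix.** Give $H(r,f)$ the inner product induced by the Euclidean one. Since $G$ is closed under transposition, inequivalent irreducible subrepresentations of a tensor power are orthogonal. Considering the first time at which two walks differ shows that the walk basis is orthogonal.

Let $\Delta$ be the diagonal matrix of its squared norms. The Gram matrix of the diagrams is $\Gamma=\Phi^{\mathsf T}\Delta\Phi$. Since $\Phi$ is onto, the pseudo-inverse $\Gamma^+$ satisfies
$$\Phi\,(\Gamma^+\Phi^{\mathsf T}\Delta)=1.\tag{5}$$

Let $S_r$ act on $A(r,f)=\mathbb R^{\mathcal D(r,f)}$ by relabelling a diagram and multiplying by the sign of the induced reordering of its singletons. This representation contains the Specht module $S^\nu$ once for each partition $\nu$ of $r$ with exactly $f$ odd parts, and contains nothing else (Inglis, Richardson and Saxl, 1990).

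For $O(n)$, the map $\pi\mapsto\phi_\pi$ is $S_r$-equivariant. For $Sp(n)$, the stabiliser of a pairing acts on its tensor by the sign character. We can therefore change the signs of the $\phi_\pi$ so that $\gamma\phi_\pi=\operatorname{sgn}(\gamma)\phi_{\gamma\pi}$ for $\gamma\in S_r$, and we do so in (5).

In both cases, $\Gamma$ commutes with $S_r$. By Schur's lemma, $\Gamma^+$ is diagonal in the basis made of Young's orthogonal bases of the summands $S^\nu$.

**Step 3: change to that basis.** Let $c_j\in S_{r-1}$ send $r-1$ to $j$ and preserve the order of the other points. Corresponding to (4), there is an orthogonal decomposition
$$A(r,f)=A(r-1,f-1)\oplus\bigoplus_{j<r}c_jA(r-2,f).$$
Transform each part recursively. For every $S^\mu$ in $A(r-2,f)$, the space $\bigoplus_jc_jS^\mu$ is the representation induced to $S_{r-1}$. It contains $S^\nu$ once for each $\nu$ obtained by adding a box to $\mu$. Up to a constant, its component in $S^\nu$ is given by the nonzero equivariant map
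$$\sum_jc_jy_j\longmapsto\sum_jc_j\cdot\iota(y_j),$$
where $\iota:S^\mu\to S^\nu$ is the inclusion of Young's bases. Adjacent transpositions have at most two nonzero entries per column in Young's orthogonal form. This map therefore costs $O(r^2\dim S^\nu)$.

We now hold coordinates in Young's bases of irreducible $S_{r-1}$-summands. The desired basis is also of this form. The two differ by one matrix on the multiplicity space of each $S^\nu$, applied once for each basis vector of $S^\nu$. These matrices have order at most $r$, because $A(r,f)$ is multiplicity free under $S_r$. Applying them completes an orthogonal change of basis.

**Time Complexity.** Outside their recursive calls, Steps 1 and 3 cost $O(r^{5/2}P(r,f))$ and $O(r^2P(r,f))$. By (4) and induction, their total costs are $O(r^{7/2}P(r,f))$ and $O(r^3P(r,f))$.

We also use the transposition principle: a linear program of length $T$ for an $a\times b$ matrix gives one of length $O(T+a+b)$ for its transpose (Bürgisser et al., 1997, Chapter 13). This supplies both $\Phi^{\mathsf T}$ and the inverse of Step 3. The right inverse in (5) thus costs $O(r^{7/2}P(r,f))$. Taking $f=0$ and using Lemma 16 proves Proposition 14 for $O(n)$ and $Sp(n)$.

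#### 5.2.3 Special Orthogonal Group $SO(n)$

**Implementation.** Apply Section 5.2.2 for $O(n)$, with $f=0$ for the pairings and $f=n$ for the other diagrams. Then apply Lemma 16 with trivial $\chi$ and with $\chi=\det=\Lambda^nV$, respectively.

Let $p$ be a walk starting at $\det$, and let $p^*$ be obtained by starring every label. Then $\sigma_p$ is a nonzero multiple of $J\sigma_{p^*}$. This follows by induction on the length, since $\sigma_t(J\otimes1)$ and $J\sigma_{t^*}$ lie in the same one-dimensional space of maps that are equivariant up to the determinant. After rescaling coefficients, (3) therefore gives
$$\sigma_{p'}Wv=\sum_{p\text{ ends at }\lambda}c^+_{p',p}\,\sigma_pv+\sum_{p\text{ ends at }\lambda^*}c^-_{p',p}\,J\sigma_pv$$
for each $p'$ ending at $\lambda$. All of these walks start at the trivial representation.

Now use the three cases in the proof of Theorem 13. In the first, the entries of $W_\rho$ are the coefficients $c^+$ and $c^-$ themselves. In the second, the two blocks are $c^+\pm c^-$. In the third, the block is $c^++\sqrt{-1}\,c^-$.

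**Time Complexity.** These last conversions are invertible and cost $O(1)$ per coefficient. Since $P=P(r,0)+P(r,n)$, the total is $O(r^{7/2}P)$ in each direction. This completes the proof of Proposition 14. ∎

### 5.3 Explicit Bounds and Optimal Exponents

**Corollary 17.** *With schoolbook matrix multiplication, Algorithm 1 uses $O(\sqrt P\,(n^k+n^l)+r^4N)$ operations.*

*Proof.* By (1), $\min(a_\rho,b_\rho)\le\sqrt P$. Hence
$$\sum_\rho a_\rho b_\rho d_\rho\le\sqrt P\sum_\rho(a_\rho+b_\rho)d_\rho\le\sqrt P\,(n^k+n^l).\qquad∎$$

Recall that multiplying an $M\times M$ matrix by an $M\times\lceil M^\alpha\rceil$ matrix has complexity $M^{\omega(1,1,\alpha)+o(1)}$. These exponents are the same over $\mathbb R$ and $\mathbb C$, and $\omega=\omega(1,1,1)$ (Lotti and Romani, 1983; Bürgisser et al., 1997). Changing the dimensions by factors $M^{o(1)}$ does not change the exponent, as one sees by cutting the matrices into blocks.

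**Theorem 18.** *Let $G$ be $O(n)$, $SO(n)$ or $Sp(n)$.*

1. *For every $\varepsilon>0$, $L(\mathcal F)=O_\varepsilon(N^{\omega/2+\varepsilon})$, uniformly in $n,k,l$.*
2. *Fix $\theta\ge0$ and put $\alpha=\max(0,2\theta-1)$. If $l=k\to\infty$ and $n=k^{\theta+o(1)}$, then*
$$L(\mathcal F)=(k!)^{\omega(1,1,\alpha)/2+o(1)}.$$

*At $\theta=1$ this equals $N^{\omega/2+o(1)}$, so the exponent in the first statement cannot be lowered.*

*Proof.* **Step 1: the uniform bound.** Let $x\le y\le z$ be $a_\rho,b_\rho,d_\rho$ in increasing order. Cutting into $x\times x$ blocks computes the product in $O_\varepsilon(x^{\omega+2\varepsilon-2}yz)$ operations. This is $O_\varepsilon((yz)^{\omega/2+\varepsilon})$. By (1), the numbers $yz$ sum to at most $N$. Since $\omega/2\ge1$, Theorem 15 gives the first statement.

**Step 2: the upper bound for $k=l$.** We have $k!\le P\le(1+4^k)(2k-1)!!$. Hence $M=\lceil\sqrt P\,\rceil$ satisfies $M=(k!)^{1/2+o(1)}$ and $n^k=M^{2\theta+o(1)}$.

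For each $\rho$, we have $a_\rho=b_\rho\le M$. Put $u=\lfloor M/a_\rho\rfloor$. Divide the columns of $X_\rho$ into $u$ equal groups, padding with zeros, and stack the groups vertically. Multiply by the block diagonal matrix with $u$ copies of $W_\rho$. This is a product of a square matrix of order at most $M$ with a matrix having
$$\lceil d_\rho/u\rceil\le\lceil2n^k/M\rceil=M^{\alpha+o(1)}$$
columns. There are $2^{O(k)}=M^{o(1)}$ labels $\rho$. Also $N=M^{\max(2,1+\alpha)+o(1)}$ and $\omega(1,1,\alpha)\ge\max(2,1+\alpha)$. Theorem 15 now gives the upper bound.

**Step 3: the lower bound.** When $k=l$, the layer depends on every weight and every entry of $v$, and none of these variables is itself an output. Hence $L(\mathcal F)\ge(P+n^k)/2\ge N/4$. This settles $\theta\le1/2$, since $\omega(1,1,0)=2$. With Theorem 15, it also gives
$$L(\mathcal M)\le(1+4Cr^4)L(\mathcal F).\tag{6}$$

Let $\theta>1/2$. Put $g=\lceil\sqrt k\,\rceil$, and choose a partition $\lambda$ of $k$ inside the $g\times g$ square. For large $k$ we have $n\ge4g+2$. Then $\lambda$ has fewer than $n/2$ rows and labels an absolutely irreducible representation of each of the three groups. Its hooks have length at most $2g$. Every standard tableau gives a walk, so
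$$a_\lambda=b_\lambda\ge k!/(2g)^k=M^{1-o(1)}.$$

After complexification, a highest weight vector of $U_\lambda$ generates the irreducible representation with label $\lambda$ of the Levi subgroup $GL(\lfloor n/2\rfloor)$. The hook content formula gives
$$d_\lambda\ge\Big(\frac{\lfloor n/2\rfloor-g}{2g}\Big)^k=M^{\alpha-o(1)}.$$
This one block forces $L(\mathcal M)\ge M^{\omega(1,1,\alpha)-o(1)}$, and (6) proves the second statement. Finally, $N=(k!)^{1+o(1)}$ when $\theta=1$. ∎

**Remark 19.** For fixed $k$ and $l$, both Algorithm 1 and the diagram-by-diagram evaluation of Proposition 3 cost $O_{k,l}(n^k+n^l)$. The gain is in the dependence on the tensor orders. When $k=l$, Step 3 shows that Algorithm 1, with a shortest program for $\mathcal M$, is within a factor $O(k^4)$ of the best possible. When $k\ne l$, the factor is $O(r^4)$ once we also charge $N$ for reading the inputs and writing the output.

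## 6 Conclusion

For the symmetric, orthogonal, special orthogonal and symplectic groups, we have shown that applying a weight matrix given by diagram coefficients has the same arithmetic cost as its block product, up to an additive $O(N\log^4N)$. This holds for every dimension and all tensor orders, and it gives the exact worst-case exponent $\omega/2$ for the three continuous groups. Any larger saving would be a faster algorithm for those matrix products. We have not bounded the one-off cost of computing the constants or studied numerical stability, and both would matter in an implementation.
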